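# The first turning point of the interior-point path for a Leontief economy equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how early the interior-point path of Dang, Ye and Zhu for a Leontief economy with $n$ traders can turn back on its way from $t=0$ to $t=1$. The answer is $t_n=8/(5+\sqrt{8n+9})$. Below this level the unperturbed homotopy system has a unique, nonsingular solution for every economy. For $n\ge3$, there are open sets of economies whose path turns arbitrarily soon after it. Beyond $t_n$ the worst case is governed by $t^2n$. The path can turn $3^{\lfloor n/\lceil 8/t^2\rceil\rfloor}-1$ times before it reaches level $t$. For $t\le1/2$, we compute an $\epsilon$-solution at level $t$ in time $(\kappa/\epsilon)^{O(\kappa)}$ times a polynomial, where $\kappa=\max\{2,t^2n\}$. Conversely, computing a $1/100$-solution is PPAD-hard already at levels of order $n^{-1/2+c}$, for any fixed $0<c<1/2$.

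## 1 Introduction

In an exchange market of Arrow and Debreu [2], traders sell what they own and spend the proceeds on the bundles they like best. An equilibrium is a price vector at which these purchases clear the market. In the pairing Leontief economy there are $n\ge2$ traders, and trader $i$ owns one unit of good $i$. She needs the amounts $a_{i1},\dots,a_{in}$ of the goods for each unit of utility. We impose the usual condition on $A=(a_{ij})$.

**Assumption 1** *$A$ is nonnegative, and each of its rows has a positive entry.*

To compute an equilibrium, Dang, Ye and Zhu [6] follow the solutions of

$$UAp=tp,\qquad Yp=(1-t)e,\qquad A^Tu+y=e+t(1-t)\alpha,\qquad u,y,p\ge0. \tag{1}$$

Here $u$, $y$ and $p$ are the utilities, slacks and prices, $U=\mathrm{diag}(u)$, $Y=\mathrm{diag}(y)$, $e$ is the all-one vector, and $\alpha$ is a small perturbation. We call $t$ the *level*. They show that, for almost all small $\alpha$, a smooth *primary path* joins the solution $(0,e,e)$ at level $0$ to a quasi-equilibrium at level $1$.

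A *turning point* is a solution at which the Jacobian of (1) with respect to $(u,y,p)$ is singular. The path can reverse direction at such points, and it does so in the experiments of [6].

In this paper, we ask how far the path is guaranteed to advance before it turns, and how hard it is to reach a given level. Unless stated otherwise, $\alpha=0$. The main result is that the first turn is governed by the exact threshold

$$t_n=\frac{8}{5+\sqrt{8n+9}}\sim\sqrt{\frac8n}.$$

For example, $t_2=4/5$, $t_{14}=1/2$ and $t_{1000}\approx0.085$.

First, we prove that (1) has a unique solution for $t\le t_n$ and no turning point for $t<t_n$. Then we show that the threshold is sharp, and that for $n\ge3$ it is sharp for the primary path itself. Moreover, every $\lceil8/t^2\rceil$ additional traders can triple the number of monotone pieces of the path below level $t$. Finally, for $t\le1/2$, we give an approximation algorithm whose cost is exponential only in terms of $t^2n$. We complement it with a reduction from a PPAD-complete problem of size proportional to $t^2n$.

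## 2 Characterization of the solutions by a fixed point

Fix $0<t<1$ and write $s=1-t$. For $w>0$, consider the convex program of [6] (see also Ye [15]):

$$\text{maximize}\quad t\sum_iw_i\log u_i+s\sum_j\log y_j\qquad\text{subject to}\quad A^Tu+y=e,\quad u,y>0.$$

By Assumption 1 it has a unique optimum. Its multiplier vector $p=\Phi(w)$ is characterized by

$$u_i(Ap)_i=tw_i,\qquad y_jp_j=s,\qquad A^Tu+y=e. \tag{2}$$

Since $y\le e$, we have $p\ge se$. Multiplying the last equation by $p^T$ gives $e^Tp=te^Tw+sn$. Hence $\Phi$ maps

$$W=\{w:\ w\ge se,\ e^Tw=n\}$$

into itself, and the solutions of (1) at level $t$ correspond to the fixed points of $\Phi$ in $W$. Note that $\sum_j(w_j-s)=tn$ on $W$. In economic terms, incomes are taxed at rate $s$, and the revenue is spent evenly on the $n$ goods.

We compare positive vectors by

$$D(p,p')=\sum_j\frac{(p_j-p_j')^2}{p_jp_j'}=\sum_j\Big(\frac{p_j}{p'_j}+\frac{p_j'}{p_j}-2\Big).$$

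The next estimate comes from the usual orthogonality relation of interior-point theory.

**Lemma 1** *For all $w,w'>0$,*

$$D(\Phi(w),\Phi(w'))\le\frac ts\sum_i\Big(\sqrt{w_i}-\sqrt{w'_i}\Big)^2.$$

**Proof** Let $(u,y,p)$ and $(u',y',p')$ solve (2) for $w$ and $w'$. Then

$$(Ap-Ap')^T(u-u')+(p-p')^T(y-y')=0.$$

The second term equals $-sD(p,p')$. With $r_i=(Ap')_i/(Ap)_i$, the first equals $t\sum_i(w_i+w_i'-w_ir_i-w_i'/r_i)$. Now use $w_ir_i+w_i'/r_i\ge2\sqrt{w_iw_i'}$. ∎

In particular, $\Phi$ is continuous, and it has a fixed point in $W$ by Brouwer's theorem. For computation we use a standard neighborhood of an interior-point path.

**Definition 1** *Let $0<\epsilon<1$. A positive triple $(u,y,p)$ is an $\epsilon$-solution at level $t$ if, for all $i$ and $j$,*

$$A^Tu+y=e,\qquad |u_i(Ap)_i-tp_i|\le\epsilon tp_i,\qquad|y_jp_j-s|\le\epsilon s.$$

## 3 Connection to uniqueness and hardness results

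With fixed budgets and homogeneous concave utilities, market equilibrium is a convex problem (Eisenberg [8]). In (1) the budgets depend on the prices. For budgets that depend on prices, Cao and Wang [3] recently proved uniqueness in CES economies by a contraction argument. Their condition requires a positive elasticity of substitution, so it excludes Leontief utilities.

Eliminating $u$ and $y$ from (1) gives

$$p_j=s+t\sum_ip_i\frac{a_{ij}p_j}{(Ap)_i}.$$

Up to scaling, this is the pointwise DivRank equation of Mei, Guo and Radev [14] with uniform prior and damping factor $t$. Our threshold therefore applies to that equation too. Uniqueness conditions for other nonlinear PageRank equations appear in [1, 9].

At $t=1$ the problem is PPAD-hard, by Codenotti et al. [5] and Chen, Deng and Teng [4]. Huang and Teng [13] extended this to inverse polynomial accuracy. Goldberg, Papadimitriou and Savani [10] showed that linear homotopies for Brouwer functions and games can reverse direction exponentially often. These results do not say where on the path (1) the difficulty begins, and we know of no earlier result that does.

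We will use one hardness theorem. A *Pure-Circuit* instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives every node a value in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 1** *(Deligkas et al. [7, Theorem 2.1]) Solving Pure-Circuit is PPAD-complete.*

## 4 The path cannot turn before $t_n$

Put

$$L=\max\Big\{s+\frac{tn}2,\ \frac s{2t}\Big\},\qquad\theta=\frac{tL}{4s}=\max\Big\{\frac{t(2+(n-2)t)}{8(1-t)},\ \frac18\Big\}.$$

The number $t_n$ is the positive root of $(n-2)t^2+10t-8=0$. Thus $\theta<1$ for $t<t_n$, and $\theta=1$ at $t_n$.

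A single price can be as large as $s+tn$. However, the prices have a fixed sum, and this halves the term $tn$ in the estimate that we need.

**Lemma 2** *If $g\ge se$, $e^Tg\le n$ and $g^Tv=0$, then $\sum_jg_jv_j^2\le L\|v\|^2$.*

**Proof** We may assume that $g_1=L+a$ with $a>0$, since the claim is clear if $g\le Le$. As $tn\le2(L-s)$,

$$\sum_{j\ge2}(g_j-s)\le tn-(L+a-s)\le L-a-s.$$

In particular, $g_j\le L-a$ for $j\ge2$. The function $\phi(r)=r^2/(L-r)$ is increasing and convex on $[s,L)$. Hence $\sum_{j\ge2}\phi(g_j)$ is largest when all the excess over $s$ is put on one coordinate. Also $(n-2)\phi(s)\le2s^2/t\le4L$. Therefore

$$\sum_{j\ge2}\phi(g_j)\le\phi(L-a)+(n-2)\phi(s)\le\frac{(L-a)^2}a+4L=\frac{g_1^2}a.$$

By the Cauchy–Schwarz inequality,

$$g_1^2v_1^2=\Big(\sum_{j\ge2}g_jv_j\Big)^2\le\frac{g_1^2}a\sum_{j\ge2}(L-g_j)v_j^2.$$

So $(g_1-L)v_1^2\le\sum_{j\ge2}(L-g_j)v_j^2$, which is the claim. ∎

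**Theorem 2** *Let $A$ satisfy Assumption 1 and let $\alpha=0$.*

*(a) For $0\le t\le t_n$, system (1) has exactly one solution.*

*(b) For $0\le t<t_n$, this solution is not a turning point.*

*(c) For $0<t<t_n$, its price vector $p$ satisfies $D(\Phi^l(w),p)\le\theta^lD(w,p)$ for all $w\in W$ and $l\ge0$.*

**Proof** At $t=0$ the solution is $(0,e,e)$. The linearized equations there give $du=0$, then $dy=0$, then $dp=0$. So let $t>0$.

For distinct $w,w'\in W$, put $g_j=\sqrt{w_jw_j'}$ and $v_j=(w_j-w_j')/g_j$. These vectors satisfy the hypotheses of Lemma 2, and $\|v\|^2=D(w,w')$. Moreover,

$$\Big(\sqrt{w_j}-\sqrt{w'_j}\Big)^2=\frac{(w_j-w_j')^2}{\big(\sqrt{w_j}+\sqrt{w'_j}\big)^2}\le\frac{g_jv_j^2}4,$$

with strict inequality when $w_j\ne w'_j$. Lemmas 1 and 2 now give

$$D(\Phi(w),\Phi(w'))<\theta D(w,w').$$

This proves (a) and (c).

For (b), let $(du,dy,dp)$ be in the kernel of the Jacobian at a solution. Differentiating the identity

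$$e^T(UAp-tp)+e^T(Yp-se)-p^T(A^Tu+y-e)=s(e^Tp-n)$$

in this direction gives $e^Tdp=0$. Put $v_j=dp_j/p_j$ and $z_i=(A\,dp)_i/(Ap)_i$, so that $p^Tv=0$. The first two linearized equations are

$$du_i=u_i(v_i-z_i),\qquad dy_j=-y_jv_j.$$

Multiplying the third, $A^Tdu+dy=0$, by $dp^T$ and applying Lemma 2 with $g=p$, we get

$$s\|v\|^2=t\sum_ip_iz_i(v_i-z_i)\le\frac t4\sum_ip_iv_i^2\le\theta s\|v\|^2.$$

Hence $v=0$, and the kernel is trivial. ∎

So the solutions with $t<t_n$ form a smooth graph over $t$. Fix $A$ and $T<t_n$. By compactness and the implicit function theorem, for all sufficiently small $\alpha$ the primary path also reaches level $T$ without turning.

Uniqueness of prices does not depend on the Leontief form. Suppose that trader $i$ has any utility that is homogeneous of degree one, and that a unit of utility costs $c_i(p)>0$. Her optimal bundle $x_i$ for prices $p$ and budget $tw_i$ satisfies $p'^Tx_i\ge tw_ic_i(p')/c_i(p)$. The proof of Lemma 1 then goes through with $r_i=c_i(p')/c_i(p)$. Thus every such taxed economy has at most one equilibrium price vector for $t\le t_n$.

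## 5 The primary path may turn right after $t_n$

Consider a *block* of $k$ traders, in which row $i$ of $A$ is $(1+b_i,\,1-b_i,\,0,\dots,0)$. Here $|b_i|<1$ and $b_3=\dots=b_k=\beta$. Nobody wants goods $3,\dots,k$, so their prices equal $s$. Since $e^Tp=k$, we can write

$$p_1=\frac S2(1+\sigma),\qquad p_2=\frac S2(1-\sigma),\qquad S=2+(k-2)t,\qquad|\sigma|<1.$$

Then $u_i=tp_i/(S(1+b_i\sigma))$ and $y_j=s/p_j$. The price-weighted sum of the clearing equations holds automatically. What remains is the difference of the first two, $2\sum_ib_iu_i=y_2-y_1$. It reads

$$G(\sigma,t):=\frac\sigma{K(1-\sigma^2)}-h(\sigma)-\frac{\mu\beta}{1+\beta\sigma}=0, \tag{3}$$

where

$$K=\frac{tS}{4s},\qquad\mu=\frac{2(k-2)s}S,\qquad h(\sigma)=\frac{b_1+b_2+(b_1-b_2+2b_1b_2)\sigma}{(1+b_1\sigma)(1+b_2\sigma)}.$$

The quantity $K$ increases with $t$, and $K=2$ exactly at $t=t_k$.

The same elimination applies to the linearized equations. Hence the turning points are the solutions with $G_\sigma=0$. Also, the Jacobian of (1) in $(u,y,p,t)$ has full rank when $(G_\sigma,G_t)\ne0$. We call an arc of solutions *regular* if this rank is full along it.

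**Theorem 3** *For every $n\ge2$, there is an economy for which (1) has three solutions at every level $t\in(t_n,1)$.*

**Proof** Take $k=n$, $b_1=-b_2=1/2$ and $\beta=0$. For $K>2$, the roots of (3) are $\sigma=0$ and $\sigma=\pm\sqrt{(2K-4)/(2K-1)}$. ∎

This example is a bifurcation, and extra solutions need not lie on the primary path. To make the primary path itself turn, we unfold the example.

**Lemma 3** *Let $k\ge3$, $m\ge1$ and $t_k<T<1$. There are $m$ blocks of size $k$, a level $T'<T$, and intervals $I_i=[t_i^-,t_i^+]\subset(0,T')$ of positive length with the following properties. Each $I_{i+1}$ lies in the interior of $I_i$. The path of block $i$ is a regular arc that rises from level $0$ to $t_i^+$, falls to $t_i^-$, and rises to $T'$, with no other turning points.*

**Proof** Regard $\mu$ as a function of $K$, and put $\mu_0=\mu(2)>0$ and $\xi_0=8\mu'(2)/\mu_0$. At $t=t_k$ we have $S=8s/t$, so

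$$\rho:=\frac{d\log(S/s)}{d\log t}=1-\frac2S+\frac ts=1+\frac{3t}{4s}>1.$$

Since $d\log\mu/d\log K=-\rho/(1+\rho)$, we get $\xi_0=-4\rho/(1+\rho)<-2$.

For parameters $\gamma,\omega$ and a small $\eta>0$, choose

$$b_1=\eta+\Big(\frac12+\gamma\eta\Big),\qquad b_2=\eta-\Big(\frac12+\gamma\eta\Big),\qquad\beta=-\frac{2\eta}{\mu_0}+\omega\eta^3.$$

Introduce the coordinates $\sigma=\eta\xi$ and $K=2+\eta^2\tau$. The three terms of (3) become

$$\begin{aligned}
\frac\sigma{K(1-\sigma^2)}&=\frac{\eta\xi}2+\eta^3\Big(\frac{\xi^3}2-\frac{\tau\xi}4\Big)+O(\eta^4),\\
h(\sigma)&=\eta\Big(2+\frac\xi2\Big)+\eta^3\Big(\frac{\xi^3}8-\frac{\xi^2}2-(2+2\gamma^2)\xi\Big)+O(\eta^4),\\
\frac{\mu\beta}{1+\beta\sigma}&=-2\eta+\eta^3\Big(\mu_0\omega-\frac{4\xi}{\mu_0}-\frac{\tau\xi_0}4\Big)+O(\eta^4).
\end{aligned}$$

Thus $G/\eta^3$ extends analytically to $\eta=0$, where it equals

$$\frac38\xi^3+\frac12\xi^2+\Big(2+2\gamma^2+\frac4{\mu_0}\Big)\xi-\mu_0\omega-\frac\tau4(\xi-\xi_0).$$

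With $\zeta=\xi-\xi_0$, this is

$$\frac38\zeta^3-B\zeta^2+(c_0+2\gamma^2)\zeta-\nu-\frac{\tau\zeta}4,\qquad B=-\frac98\xi_0-\frac12>0. \tag{4}$$

Here $c_0$ depends only on $k$. For any $\gamma$, we can give $\nu$ any value by the choice of $\omega$.

For $\zeta>0$, the zero set of (4) is the graph

$$\frac\tau4=f_\nu(\zeta)+c_0+2\gamma^2,\qquad f_\nu(\zeta)=\frac38\zeta^2-B\zeta-\frac\nu\zeta.$$

Let $0<\nu<B^3/4$. Then $f_\nu$ runs from $-\infty$ to $+\infty$. Its derivative $\frac34\zeta-B+\nu/\zeta^2$ is strictly convex, tends to $+\infty$ at both ends, and is negative at $\zeta=B$. So $f_\nu$ has exactly two critical points, a maximum $\zeta_1$ and a minimum $\zeta_2>\zeta_1$, and both are nondegenerate.

The gap $f_\nu(\zeta_1)-f_\nu(\zeta_2)$ has derivative $1/\zeta_2-1/\zeta_1<0$ with respect to $\nu$. Choose $\nu_1<\dots<\nu_m$ in $(0,B^3/4)$. Then choose the shifts $2\gamma_i^2$ so that the $m$ intervals between the two critical values of $\tau$ have a common midpoint. These intervals are strictly nested. Let $\bar\tau>0$ lie above all of them.

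Restrict each graph to a compact $\zeta$-interval that has both critical points in its interior, begins with $\tau<0$, and ends with $\tau>\bar\tau$. There the $\tau$-derivative of (4) is $-\zeta/4\ne0$. By the implicit function theorem, for one sufficiently small $\eta$, each of the $m$ equations (3) has a regular solution graph that is $C^2$-close to its limit. So the two critical points and the strict nesting persist.

Each graph begins at a level below $t_k$. By Theorem 2, it therefore continues the path that comes from level $0$. Finally, let $T'$ be the level at which $K=2+\eta^2\bar\tau$. For small $\eta$ we have $T'<T$. ∎

We now place the blocks side by side. Their paths must then move at a common level, as in the mountain climbing problem [11].

**Theorem 4** *Let $n\ge k\ge3$, $t_k<T<1$ and $m=\lfloor n/k\rfloor$. There is a nonempty open set of positive $n\times n$ matrices with the following property. For all sufficiently small $\alpha$, including $\alpha=0$, the path from $(0,e,e)$ begins with a regular arc that stays below level $T$ and reverses direction at least $3^m-1$ times.*

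**Proof** Let $A$ be block diagonal, with the $m$ blocks of Lemma 3 and $n-mk$ blocks equal to the $1\times1$ matrix $(1)$. System (1) splits into one system per block, and these share only $t$. A $1\times1$ block has the nonsingular solution $(t,1-t,1)$ and can be ignored.

We claim that the joint path of the first $i$ blocks, from level $0$ to $T'$, has $3^i$ monotone pieces, each of which covers $I_i$. For $i=1$ this is Lemma 3.

Suppose the claim holds for $i$. At a level outside $I_{i+1}$, the arc of block $i+1$ has exactly one point, so that block simply follows the level. Now take one monotone piece of the joint path. Over a neighborhood of $I_{i+1}$ it is a graph over $t$, so there the first $i$ blocks follow the level while block $i+1$ runs through its two turns, forwards or backwards. The piece is thus replaced by three pieces, each of which covers $I_{i+1}$. This proves the claim.

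The levels $t_i^\pm$ are distinct, so at most one block is at a turning point at any time. Hence the joint arc is regular.

A compact regular arc persists, $C^1$-closely, under small changes of $(A,\alpha)$, and so do the sign changes of $dt$ along it. The perturbed arc still starts at $(0,e,e)$. It still satisfies $y,p>0$, and hence $u_i=tp_i/(Ap)_i\ge0$. Every neighborhood of $A$ contains an open set of positive matrices, which completes the proof. ∎

We may take $k=n$. We may also take $k=\lceil8/T^2\rceil$, because $t_k<\sqrt{8/k}$. Together with Theorem 2, this gives

**Corollary 1** *For $n\ge3$, the infimum over all economies of the level of the first turning point on the path is $t_n$. For every $0<T<1$, the path can reverse direction at least $3^{\lfloor n/\lceil8/T^2\rceil\rfloor}-1$ times before it reaches level $T$.*

## 6 An algorithm for a given level

Beyond $t_n$ the map $\Phi$ need not contract. We show that the failure is due to $O(t^2n)$ expensive goods, and that one convex program narrows them down to a short list.

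**Theorem 5** *Let $A$, $0<t\le1/2$ and $0<\epsilon<1$ be rational, and put $\kappa=\max\{2,t^2n\}$. An $\epsilon$-solution at level $t$ can be computed in time $(\kappa/\epsilon)^{O(\kappa)}$ times a polynomial in the input size. Within the same time, one can list $(\kappa/\epsilon)^{O(\kappa)}$ vectors such that the prices $p^*$ of every exact solution at level $t$ satisfy $\|\log q-\log p^*\|\le\epsilon/4$ for some listed $q$.*

Here logarithms are taken by coordinates, and the norm is Euclidean. Put $c=s/t$ and $\delta=\epsilon/(20\kappa)$. The algorithm has four steps.

**Initialization.** Compute $\hat p$ within a factor $2$ of $p^0=\Phi(e)$ in every coordinate. Let $C=\{j:\hat p_j>c/(10\kappa)\}$.

**Enumeration.** Go through all sets $R\subseteq C$ with $|R|\le4\kappa$. For each one, go through all choices of $\hat w_j$, $j\in R$, among the numbers $(1+\delta)^l\hat p_j/(10\kappa)$, $l=0,1,\dots$, that do not exceed $10\kappa\hat p_j$.

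**Correction.** For each choice, start from $q=\hat p$ and repeat the following $O(\log(n\kappa/\epsilon))$ times. Set $w_j=\hat w_j$ for $j\in R$ and $w_j=\min\{q_j,c\}$ otherwise. Then replace $q$ by a vector with $\|\log q-\log\Phi(w)\|\le\delta$. List the last $q$.

**Termination.** For each listed $q$, use linear programming to look for $(u,y)$ such that $(u,y,q)$ is an $\epsilon$-solution.

**Proof** We first bound the work. Each $j\in C$ has $p_j^0>s/(20\kappa t)$. If $t\le1/(40\kappa)$, this bound is at least $2s$, and so $p_j^0-s>1/(80\kappa t)$. Since $\sum_j(p_j^0-s)=tn$, we get $|C|\le80\kappa^2$. If $t>1/(40\kappa)$, then $|C|\le n\le\kappa/t^2<1600\kappa^3$. Each $\hat w_j$ has $O(\delta^{-1}\log\kappa)$ possible values. So there are $(\kappa/\epsilon)^{O(\kappa)}$ choices in all.

By (2), $\Phi(w)$ minimizes the convex function

$$e^Tp-s\sum_j\log p_j-t\sum_iw_i\log(Ap)_i$$

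on the box $[s,M]^n$, where $M=te^Tw+sn$. On this box the function is strongly convex with modulus $s/M^2$. Hence the ellipsoid method [12] approximates $\Phi(w)$ in time polynomial in the size of the data and in $\log(1/\delta)$.

Now fix an exact solution $(u^*,y^*,p^*)$, and let $R=\{j:p_j^*>c\}$. As $c-s=s^2/t\ge1/(4t)$, we have $|R|\le4\kappa$. Both $p^*$ and $e$ lie in $W$, so $\|p^*-e\|_1\le2tn$. Lemma 1 gives

$$D(p^*,p^0)\le\frac ts\|p^*-e\|_1\le4\kappa.$$

Thus $p_j^*$ and $p_j^0$ differ by a factor of at most $4\kappa+2\le5\kappa$, and $p_j^*$ and $\hat p_j$ by a factor of at most $10\kappa$. It follows that $R\subseteq C$, and that one of the choices has $p_j^*/(1+\delta)\le\hat w_j\le p_j^*$ for all $j\in R$. Consider that choice.

We use the elementary inequalities $(\log r)^2\le r+1/r-2$ and $(\sqrt a-\sqrt b)^2\le\frac14\max\{a,b\}\log^2(a/b)$. With them, Lemma 1 yields

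$$\|\log\Phi(w)-\log p^*\|^2\le\sum_j\frac{\max\{w_j,p_j^*\}}{4c}\log^2\frac{w_j}{p_j^*}.$$

Let $E=\|\log q-\log p^*\|$. For $j\notin R$, both $w_j$ and $p^*_j$ are at most $c$, and truncation does not increase the error. These terms contribute at most $E^2/4$. The terms with $j\in R$ contribute at most

$$\delta^2\,\frac{tn+s|R|}{4c}\le\kappa\delta^2.$$

So one correction replaces $E$ by at most $E/2+2\delta\sqrt\kappa$. Initially $E\le\sqrt n\log(10\kappa)$. After $O(\log(n\kappa/\epsilon))$ corrections, $E\le5\delta\sqrt\kappa\le\epsilon/4$.

For this $q$, the ratios $u_i^*(Aq)_i/(tq_i)$ and $y_j^*q_j/s$ lie between $\exp(-\epsilon/2)$ and $\exp(\epsilon/2)$. Hence $(u^*,y^*)$ is feasible for the linear program in the last step. ∎

Thus, for $t\le1/2$, there is a fully polynomial-time approximation scheme whenever $t^2n$ is bounded. For fixed $\epsilon$, the time remains polynomial as long as $t^2n=O(\log n/\log\log n)$.

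## 7 Hardness of a given level

Conversely, $O(1/t^2)$ traders suffice to simulate one gate at level $t$.

**Theorem 6** *Let a Pure-Circuit instance with $m$ nodes, a rational $0<t\le1/2$, and an integer $n\ge10^7m/t^2$ be given. In time polynomial in $n$ and the size of $t$, one can construct an economy with $n$ traders such that a solution of the instance can be read off from any $1/100$-solution at level $t$. Each trader wants at most four goods, and the entries of $A$ come from a fixed finite set.*

**Proof** Suppose a node is an input of several gates. Attach a binary tree of PURIFY gates to it, and feed each of those gates from its own leaf. A solution of the new instance restricts to a solution of the old one, and there are at most $5m$ nodes. So we may assume that each node is an input of at most one gate. Draw an arc from each input of a gate to each of its outputs. Every node has one or two incoming arcs and at most two outgoing arcs.

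*The economy.* Let $N=\lceil10^6/t^2\rceil$ and $\epsilon=1/100$. Each node $v$ receives two *plus* goods, two *minus* goods and $N$ *passive* goods. At least one of the $n$ goods is left over; call one of them good $0$.

Let $r_v(b)$ be the row with entries $1+b/100$ on the plus goods of $v$, entries $1-b/100$ on its minus goods, and zeros elsewhere. The owners of the passive goods of $v$ have the row $r_v(0)$.

To each arc $a\to v$, assign one plus good and one minus good of $a$, using no good twice. Their owners have the rows $r_v(b^+)$ and $r_v(b^-)$ respectively, where

$$(b^+,b^-)=\begin{cases}(-7/8,\ 1/8)&\text{if $v$ is the output of a NOR gate,}\\(2/3,\ -1/3)&\text{if $v$ is the first output of a PURIFY gate,}\\(1/3,\ -2/3)&\text{if $v$ is the second output of a PURIFY gate.}\end{cases}$$

All other traders have the unit row for good $0$.

Take an $\epsilon$-solution. Let $P_v^+$ and $P_v^-$ be the total prices of the plus goods and of the minus goods of $v$. Put $S_v=P_v^++P_v^-$ and $z_v=P_v^+/S_v$. Give $v$ the value $1$ if $z_v\ge15/16$, the value $0$ if $z_v\le1/16$, and the value $\bot$ otherwise.

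*The price scale.* The two plus goods of $v$ have equal columns, and hence a common slack $y_v^+$. Each of their prices is therefore within a factor $1\pm\epsilon$ of $P_v^+/2$. The same holds for the minus goods. A passive good has slack $1$, so its price is within a factor $1\pm\epsilon$ of $s$.

Multiply the clearing equations of the four plus and minus goods of $v$ by their prices, and add them. This gives

$$(1-\epsilon)^2tsN\le S_v\le(1+\epsilon)^2\Big(tsN+4s+\frac t2\sum_{a\to v}S_a\Big).$$

Apply the upper bound to the largest $S_v$ and use $t\le1/2$. We obtain $0.98\,tsN\le S_v\le2.1\,tsN$ for all $v$. In particular, any two of the $S_v$ differ by a factor of at most $3$.

*The response of a node.* Let trader $i$ own a plus or minus good assigned to the arc $a\to v$. Then $(Ap)_i$ is within a factor $1\pm\epsilon$ of $S_v$. Hence $u_i=\lambda_itP_a^\pm/(2S_v)$, where

$$\frac{(1-\epsilon)^2}{1+\epsilon}\le\lambda_i\le\frac{(1+\epsilon)^2}{1-\epsilon},\qquad\text{so that}\quad|\lambda_i-1|\le\frac1{25}.$$

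Put $X_v=\sum_{a\to v}(b^+P_a^++b^-P_a^-)$ and $Z_v=\sum_{a\to v}S_a$. Subtracting the clearing equations of a plus good and a minus good of $v$ gives

$$y_v^--y_v^+=\frac t{100S_v}(X_v+E_v),\qquad|E_v|\le\frac{Z_v}{25}.$$

Suppose that $X_v\ge Z_v/16$. As $Z_v\ge S_v/3$, we have $X_v+E_v\ge S_v/150$, and so $y_v^-\ge t/15000$. Then $P_v^-\le30300\,s/t$, and

$$1-z_v\le\frac{30300}{0.98\,t^2N}<\frac1{16}.$$

Thus $v$ has the value $1$. In the same way, $X_v\le-Z_v/16$ forces the value $0$.

*The gates.* For the output of a NOR gate, $X_v=\sum_{a\to v}S_a(1/8-z_a)$. If both inputs are $0$, then $X_v\ge Z_v/16$. If an input $a$ is $1$, then $S_a\ge Z_v/4$ gives $X_v\le(1/8-15/64)Z_v<-Z_v/16$.

For the two outputs of a PURIFY gate with input $a$, the ratios $X_v/Z_v$ are $z_a-1/3$ and $z_a-2/3$. An input in $\{0,1\}$ is therefore copied to both outputs. Moreover, the first output is $1$ whenever $z_a\ge1/2$, and the second is $0$ whenever $z_a\le1/2$. So all gates are satisfied. ∎

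**Corollary 2** *Let $t(n)\in(0,1/2]$ be rational and computable in time polynomial in $n$. Consider the problem of finding a $1/100$-solution at level $t(n)$ for economies with $n$ traders.*

*(a) If $t(n)\ge n^{-1/2+c}$ for a fixed $c>0$ and all large $n$, the problem is PPAD-hard.*

*(b) If $t(n)^2n/\log n\to\infty$ and the problem has a polynomial-time algorithm, then Pure-Circuit with $m$ nodes can be solved in time $2^{o(m)}$.*

**Proof** Apply Theorem 6 with the least $n$ such that $t(n)^2n\ge10^7m$. In case (a), $n$ is polynomial in $m$, and Theorem 1 applies. In case (b), $n=2^{o(m)}$. ∎

## 8 Concluding remarks

The level $t_n$ of the first turn is exact and unconditional. The computational boundary is known slightly less precisely. Assume the unproved hypothesis that Pure-Circuit has no $2^{o(m)}$-time algorithm, and take $\epsilon=1/100$. Then polynomial time ends between $t^2n\approx\log n/\log\log n$ and $t^2n\approx\log n$. Under the same hypothesis, the exponent $O(\kappa\log\kappa)$ in Theorem 5 cannot be replaced by $o(\kappa)$. We do not know whether the factor $\log\kappa$ is needed.

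All of our lower bounds concern the worst case. It remains open where the path first turns for the random matrices used in the experiments of [6].
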